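\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Poi}{Poi}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assu}{Assumption}
\numberwithin{equation}{section}

\title[A threshold at $8/3$ moments]{Minimax noise variance estimation in fixed-design regression: a threshold at $8/3$ moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately the noise variance of a linear model with a given design can be estimated at confidence $1-\epsilon$. The errors are independent, with a common variance and a bounded standardized moment of order $2\beta\in(2,4]$. Their laws may differ.

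For every design we prove a minimax lower bound given by a convex program over quadratic forms. If $2\beta>8/3$, it is attained up to a constant for all designs and all $\epsilon\le1/6$. High confidence then costs at most the sub-Gaussian factor $\sqrt{\log(1/\epsilon)}$. For every $2\beta<8/3$ we construct designs on which the bound is unattainable. For $2\beta<12/5$ the cost of confidence can be of order $\epsilon^{-1/\beta}$, so that no estimator improves on a quadratic estimator analysed by Markov's inequality. In these examples the dimension is close to the sample size.

The upper bound compares two explanations of the same data through a graph on their large entries. The examples let a rare outlier be imitated by a long chain of typical ones.
\end{abstract}

\maketitle

\section{Introduction}

With an i.i.d.\ sample, high confidence is inexpensive even under heavy tails. One splits the sample into about $\log(\epsilon^{-1})$ blocks and takes a median of the block estimates. For the noise variance of a regression this need not work, because a block with fewer observations than parameters may leave no residual. It is therefore unclear whether the best accuracy that a design allows can be kept at high confidence for a logarithmic price. We show that the answer depends on the number of moments of the noise.

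\subsection{Robust estimation of the noise variance}

Catoni \cite{Ca12} gave estimators of a mean and of a variance whose errors grow like $\sqrt{\log(\epsilon^{-1})}$, under a second and a fourth moment respectively. Weaker moment conditions are treated in \cite{CJLX21,DLLO16}. Li, Liu, Sun and Xu \cite{LLSX25} estimate the coefficients and the noise variance of a linear model together, by coupling two Catoni-type equations. Under a moment of order $2\beta\in(2,4]$, their Theorem~2.4 bounds the relative error of the variance estimate by a multiple of
\begin{equation}\label{e:source}
\sqrt{\frac{d\log(d\epsilon^{-1})}{n}}+\Big(\frac{\log(\epsilon^{-1})}{n}\Big)^{\frac{\beta-1}{\beta}},
\end{equation}
provided $n\ge Cd[\log(\epsilon^{-1})+1]$. The constants depend on the Gram matrix and on the largest covariate norm. We ask how far \eqref{e:source} can be improved for a given design, and whether its logarithmic dependence on $\epsilon^{-1}$ survives.

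Minimax results for a variance are known in other models. Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT21} treat the sparse sequence model with polynomial tails. Hammouda, Minsker and Ndaoud \cite{HMN26} treat i.i.d.\ samples at high confidence under two moments. For nonparametric regression with random design, see \cite{AL26,DMRW26}. These works do not give the rate for an individual linear design.

\subsection{Quadratic estimators and convex duality}

Choosing the best unbiased quadratic form in the responses goes back to Hsu \cite{Hs38}, who assumed a known kurtosis. Rao's MINQUE \cite{Ra71} minimizes a Frobenius norm. Our program is an analogue of these criteria for $2\beta$ moments, but we compare it with all estimators.

Two-point lower bounds are matched with upper bounds in general settings in \cite{DL91,JN09,PW19}, in the last two by convex duality. Our first lower bound uses that idea, together with the familiar device of hiding a moment in rare atoms \cite{Ca12,DLLO16}. Those general theories rely on independent observations or an exponential family. Here the coefficients must be projected out, and the residuals that remain are dependent.

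\subsection{Our contributions and methods}

All results concern independent errors that need not be identically distributed; see Assumption~\ref{A}.

\smallskip
\noindent\textbf{(i) The minimax rate of every design, above $8/3$ moments.}
We prove a lower bound for each design, each $\epsilon\le1/6$ and each $\beta\in(1,2]$. It is sharp up to a constant when $\epsilon$ is fixed. When $2\beta>8/3$, it is sharp uniformly in $\epsilon$, with no condition on eigenvalues or leverages.

\smallskip
\noindent\textbf{(ii) Counterexamples below $8/3$ moments.}
For every $2\beta<8/3$ the same formula fails by an unbounded factor. For $2\beta<12/5$ there are designs on which every estimator pays the factor $\epsilon^{-1/\beta}$ for confidence $1-\epsilon$. This is the largest price possible.

\smallskip
\noindent\textbf{(iii) A comparison argument for ambiguous outliers.}
The residuals need not reveal which observations are outliers. We therefore compare two typical noise vectors with the same residuals, and join their large entries when they interact in the optimal quadratic form. Above $8/3$ moments, deleting $O(\log(\epsilon^{-1}))$ vertices leaves only paths of bounded length. Below $8/3$ moments long paths can occur, and the counterexamples are built from them.

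\smallskip
Section~\ref{s:main} states the results, and Section~\ref{s:disc} lists what they leave open. Appendix~\ref{a:aux} contains auxiliary facts. Appendices~\ref{a:lower}--\ref{a:ex} prove the three theorems.

\subsection{Notation}

Throughout, $t=\log(\epsilon^{-1})$ and $\beta'=\beta/(\beta-1)\ge2$. Positive constants $c,C,C_1,\dots$, and those implied by $\asymp$, depend only on $\beta$ and the moment bound $\kappa$ below. We write $\|\cdot\|_q$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the $\ell_q$, Frobenius and operator norms. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The \emph{overlap} $\ov(U,U')$ is one minus the total variation distance between the laws of $U$ and $U'$. Estimators are universally measurable functions of the data.

\section{Minimax bounds for the noise variance}\label{s:main}

We observe
\[
y=X\theta^*+\varepsilon\in\R^n,
\]
where $\theta^*\in\R^d$ is arbitrary. A \emph{design} is a deterministic matrix $X\in\R^{n\times d}$ of rank less than $n$. Let $P$ be the orthogonal projection onto the orthogonal complement of its column space.

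\begin{assu}\label{A}
Fix $\beta\in(1,2]$ and $\kappa\ge4$. The errors $\varepsilon_1,\dots,\varepsilon_n$ are independent and, for some unknown $\sigma>0$,
\[
\E\varepsilon_i=0,\qquad \E\varepsilon_i^2=\sigma^2,\qquad \E|\varepsilon_i|^{2\beta}\le\kappa\sigma^{2\beta}.
\]
\end{assu}

This is the conditional moment assumption of \cite[(2.5)]{LLSX25} with the covariates held fixed, except that we do not require the errors to share one law. The minimax relative error is
\[
\cR(X,\epsilon)=\inf\Big\{r>0:\ \text{some estimator $\hat v$ satisfies }\sup\PP\big(|\hat v^2-\sigma^2|>r\sigma^2\big)\le\epsilon\Big\},
\]
where the supremum is over $\theta^*$, $\sigma$ and the error laws. The estimator $\hat v=0$ shows that $\cR\le1$.

\subsection{A lower bound for every design}

For $s\ge1$ define
\begin{equation}\label{e:rho}
\rho(X,s)=\min\Big\{s^{1/\beta'}\|\diag A\|_\beta+s^{1/2}\|A\|_F:\ A=A^T,\ AX=0,\ \tr A=1\Big\}.
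\end{equation}
The constraints say that $y^TAy$ is unbiased for $\sigma^2$ and does not depend on $\theta^*$. The matrix $A$ may be indefinite.

\begin{thm}\label{t:lower}
Under Assumption~\ref{A}, for every design $X$ and every $\epsilon\in(0,1/6]$,
\[
c\min\{1,\rho(X,t)\}\le\cR(X,\epsilon)\le C\epsilon^{-1/\beta}\rho(X,1).
\]
The upper bound is achieved by $\hat v^2=(y^TAy)_+$, where $A$ attains $\rho(X,1)$. In particular, $\cR(X,1/6)\asymp\min\{1,\rho(X,1)\}$.
\end{thm}

The proof is in Appendix~\ref{a:lower}.

\subsection{More than $8/3$ moments}

\begin{thm}\label{t:upper}
Let Assumption~\ref{A} hold with $\beta\in(4/3,2]$. For every design $X$ and every $\epsilon\in(0,1/6]$,
\[
\cR(X,\epsilon)\asymp\min\big\{1,\rho(X,\log(\epsilon^{-1}))\big\}.
\]
The rate is attained by a scale equivariant estimator that uses only $y,X,\beta,\kappa$ and $\epsilon$.
\end{thm}

\begin{rem}\label{r:ex}
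Let $n_0=n-\operatorname{rank}X$. H\"older's inequality and the choice $A=P/n_0$ give
\[
(t/n)^{1/\beta'}+(t/n_0)^{1/2}\le\rho(X,t)\le(t/n_0)^{1/\beta'}+(t/n_0)^{1/2}.
\]
So for $t\le n$ the second term of \eqref{e:source} is necessary for every design. If $\beta>4/3$ and $d\le n/2$, the first term can be dropped.

For larger $d$ the geometry matters. If the range of $P$ is spanned by the indicators of $n_0$ disjoint sets of size $k$, the same argument gives
\[
\rho(X,t)=\big(t/(kn_0)\big)^{1/\beta'}+(t/n_0)^{1/2}.
\]
Hence designs with the same $n$, $d$ and Gram matrix can have polynomially different rates.
\end{rem}

Theorem~\ref{t:upper} is proved in Appendix~\ref{a:upper}.

\subsection{Fewer than $8/3$ moments}

\begin{thm}\label{t:ex}
Let Assumption~\ref{A} hold with $\beta\in(1,4/3)$, and let $\epsilon$ be sufficiently small. There exist $n,d$, a design $X$ with $X^TX=nI_d$, and $r\in(0,\epsilon)$ such that
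\begin{equation}\label{e:r}
\rho(X,s)\le s^{1/\beta'}r\qquad(1\le s\le t),
\end{equation}
whereas
\[
\cR(X,\epsilon)\ge c\Big(\frac{t}{\log t}\Big)^{3/\beta'}r.
\]
If $\beta<6/5$, they can be chosen so that \eqref{e:r} holds and $\cR(X,\epsilon)\ge c\,\epsilon^{-1/\beta}r$.
\end{thm}

Thus the conclusion of Theorem~\ref{t:upper} is false for every $\beta<4/3$. The proof is in Appendix~\ref{a:ex}.

The results can also be stated without $\rho$. Define the worst-case price of confidence by
\[
\Gamma(\epsilon)=\sup_{n,d,X}\frac{\cR(X,\epsilon)}{\cR(X,1/6)}.
\]

\begin{cor}\label{c:price}
Under Assumption~\ref{A}, for all sufficiently small $\epsilon$,
\begin{align*}
\Gamma(\epsilon)&\asymp\sqrt t &&\text{if }\ 8/3<2\beta\le4,\\
\Gamma(\epsilon)&\ge c\,(t/\log t)^{3/\beta'} &&\text{if }\ 12/5\le2\beta<8/3,\\
\Gamma(\epsilon)&\asymp\epsilon^{-1/\beta} &&\text{if }\ 2<2\beta<12/5.
\end{align*}
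In particular, $\Gamma(\epsilon)/\sqrt t\to\infty$ as $\epsilon\to0$ whenever $2\beta<8/3$ and $2\beta\ne12/5$.
\end{cor}

\begin{proof}
The upper bounds follow from Theorems~\ref{t:lower} and~\ref{t:upper}, since $\rho(X,t)\le\sqrt t\,\rho(X,1)$. For $\Gamma\ge c\sqrt t$, use the block design of Remark~\ref{r:ex} with $n_0=\lceil t\rceil$ and $k$ large. The other lower bounds follow from Theorem~\ref{t:ex}, whose designs have $\cR(X,1/6)\le Cr$. Finally, $3/\beta'>1/2$ when $\beta>6/5$.
\end{proof}

\section{A brief discussion of the scope}\label{s:disc}

The designs of Theorem~\ref{t:ex} depend on $\epsilon$, and $n-d$ is much smaller than $n$. They lie outside the sample size condition of \cite{LLSX25} and do not contradict \eqref{e:source}. They show that its confidence dependence cannot in general be combined with the best accuracy of the design.

Our upper bounds cover i.i.d.\ errors, but our lower bounds use laws that vary with $i$. The estimator of Theorem~\ref{t:upper} is not claimed to be efficiently computable. We do not know whether that theorem holds at $2\beta=8/3$, or the exact order of $\Gamma$ for $12/5\le2\beta\le8/3$.

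\appendix

\section{Auxiliary lemmas}\label{a:aux}

We use the following known facts.

\begin{itemize}
\item[(F1)] Two laws with densities $f_0,f_1$ and Kullback--Leibler divergence $\mathrm{KL}$ have overlap at least each of $\frac12(\int\sqrt{f_0f_1})^2$, $\frac12e^{-\mathrm{KL}}$ and $1-\sqrt{\mathrm{KL}/2}$ \cite[Section 2.4]{Ts09}. For Gaussian laws $N(\mu_k,\Sigma_k)$ with $\Sigma_0,\Sigma_1\succeq\lambda I$, the formula for the symmetrized divergence gives
\[
\mathrm{KL}\le\lambda^{-1}\|\mu_1-\mu_0\|_2^2+\lambda^{-2}\|\Sigma_1-\Sigma_0\|_F^2.
\]
\item[(F2)] Martingale differences satisfy $\E|\sum_iY_i|^\beta\le2\sum_i\E|Y_i|^\beta$ for $1\le\beta\le2$ \cite{BE65}.
\item[(F3)] Let $\omega_i$ be independent uniform signs, let $T\subset\R^n$ be bounded, and let $\phi$ be $L$-Lipschitz with $\phi(0)=0$. Then $\E\sup_{x\in T}|\sum_i\omega_i\phi(x_i)|\le2L\,\E\sup_{x\in T}|\sum_i\omega_ix_i|$ \cite[Theorem 4.12]{LT91}.
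\item[(F4)] Let $Z=\sup_f|\sum_if_i(z_i)|$ over a countable class, where the $z_i$ are independent, $\E f_i(z_i)=0$, $|f_i|\le2$ and $\sum_i\E f_i(z_i)^2\le v$. Then $\PP(Z>C(\E Z+v+x))\le e^{-x}$ for $x>0$. This follows from Talagrand's inequality in the form of \cite{KR05}.
\end{itemize}

\begin{lem}\label{l:two}
Let $\varepsilon^0,\varepsilon^1$ satisfy Assumption~\ref{A} with variances $1$ and $1+\eta$, where $0<\eta\le1$. If $\ov(P\varepsilon^0,P\varepsilon^1)>2\epsilon$, then $\cR(X,\epsilon)\ge\eta/3$.
\end{lem}

\begin{proof}
Draw $X\theta^*$ from $N(0,s^2(I-P))$, independently of the noise. Conditioning on $\varepsilon^k$ shows that the total variation distance between $X\theta^*+\varepsilon^k$ and $X\theta^*+P\varepsilon^k$ tends to zero as $s\to\infty$. For large $s$, the two laws of $y$ therefore have overlap greater than $2\epsilon$.

If $r<\eta/3$, the intervals $[1-r,1+r]$ and $(1+\eta)[1-r,1+r]$ are disjoint. An estimator with relative error $r$ would give a test with both error probabilities at most $\epsilon$, which is impossible.
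\end{proof}

In both applications of Lemma~\ref{l:two}, each error has variance $\sigma^2\ge1$ and is the sum of a centred Gaussian variable and an independent centred variable $J$ with
\begin{equation}\label{e:J}
(\E|J|^{2\beta})^{1/(2\beta)}\le1/20.
\end{equation}
Its $L^{2\beta}$ norm is then at most $(3^{1/4}+1/20)\sigma\le\sqrt2\sigma$, so the moment bound holds with $\kappa=4$.

\begin{lem}\label{l:tail}
Let $Y_i$ be adapted to $(\cF_i)$ with $|Y_i|\le8$. Suppose that, for numbers $0<V\le V_0$,
\[
\sum_i\Big(\big|\E[Y_i\mid\cF_{i-1}]\big|+\E[Y_i^2\mid\cF_{i-1}]\Big)\le V\quad\text{a.s.}
\]
Then $\E(|\sum_iY_i|-32)_+\le C(V_0)V^4$.
\end{lem}

\begin{proof}
Define $\lambda\ge1$ by $e^{8\lambda}=e^8V_0/V$. For $|x|\le8$ we have $e^{\lambda x}\le1+\lambda x+e^{8\lambda}x^2$, and also $\lambda\le e^{8\lambda}$. The exponential supermartingale gives $\E\exp(\pm\lambda\sum_iY_i)\le\exp(e^8V_0)$. Now use $(|x|-32)_+\le e^{\lambda|x|}e^{-32\lambda}$ and $e^{-32\lambda}=(V/(e^8V_0))^4$.
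\end{proof}

\section{The bounds that hold for every $\beta$}\label{a:lower}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
For a feasible $A$,
\[
y^TAy-\sigma^2=\sum_iA_{ii}(\varepsilon_i^2-\sigma^2)+\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j.
\]
By (F2) and a variance computation, its $L^\beta$ norm is at most $C\sigma^2(\|\diag A\|_\beta+\|A\|_F)$. Markov's inequality gives the upper bound.

For the lower bound, write $\rho=\rho(X,t)$. Every symmetric $A=PAP$ satisfies
\[
\rho\tr A\le t^{1/\beta'}\|\diag A\|_\beta+t^{1/2}\|A\|_F.
\]
Apply the Hahn--Banach theorem on the space of pairs $(\diag A,A)$. It gives a diagonal $D_0$ and a symmetric $E_0$ with $\rho P=P(D_0+E_0)P$, $\|\diag D_0\|_{\beta'}\le t^{1/\beta'}$ and $\|E_0\|_F\le t^{1/2}$. Put $\eta=c_0\min\{1,\rho\}$, with $c_0\le1/2$ to be chosen. Multiplying by $\eta/\rho$ gives
\[
\eta P=P(D+E)P,\qquad\sum_i|D_{ii}|^{\beta'}\le c_0t,\qquad\|E\|_F^2\le c_0t.
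\]
Split $D=D'+D''$, where $D'$ keeps the entries of absolute value at most $1/800$. Then $\sum_i|D''_{ii}|\le Cc_0t$.

Let $\sigma_0^2=1$ and $\sigma_1^2=1+\eta$. Let $u_i^0$ and $u_i^1$ be the negative and positive parts of $D'_{ii}$. Take $\varepsilon_i^k$ to be the sum of an $N(0,\sigma_k^2-u_i^k)$ variable and an independent symmetric three-point variable $J_i^k$. The latter has variance $u_i^k$ and is nonzero with probability $(400u_i^k)^{\beta'}\le1/4$. Then \eqref{e:J} holds.

For each $k$, all the $J_i^k$ vanish with probability at least $e^{-Cc_0t}$. Given this event, $P\varepsilon^k$ is centred Gaussian on the range of $P$, with covariance $\Sigma_k\succeq\frac12P$. Moreover,
\[
\Delta:=\Sigma_1-\Sigma_0=P(\eta I-D')P=P(E+D'')P.
\]
The first expression gives $\|\Delta\|_{\rm op}\le1$. The second then gives
\[
\|\Delta\|_F^2=\tr(\Delta E)+\tr(\Delta D'')\le\|\Delta\|_F\sqrt{c_0t}+Cc_0t,
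\]
so $\|\Delta\|_F^2\le Cc_0t$. By (F1), $\ov(P\varepsilon^0,P\varepsilon^1)\ge\frac12e^{-Cc_0t}\ge\frac12e^{-t/5}$ for small $c_0$. This exceeds $2e^{-t}$ because $6^{4/5}>4$. Lemma~\ref{l:two} completes the proof.
\end{proof}

\section{The upper bound above $8/3$ moments}\label{a:upper}

\subsection{The strategy for the proof of Theorem~\ref{t:upper}}

We define a set $\mathcal G$ of typical standardized noise vectors. We then show that any two explanations of the data by vectors of $\mathcal G$ have nearly the same scale. This way of defining an estimator is in the spirit of resilience \cite{SCV18}.

Put $p=2\beta>8/3$, $z=\varepsilon/\sigma$ and $\rho=\rho(X,t)$. We may assume $\rho\le1/2$, since otherwise $\hat v=0$ suffices.

\smallskip
\emph{Normalization.}
Let $A$ attain $\rho$, and let $A''$ be its spectral part with eigenvalues $|\lambda|>\rho/t$. Since $\|A\|_F^2\le\rho^2/t$, these eigenvalues satisfy $\sum|\lambda|^u\le t(\rho/t)^u$ for $1\le u\le2$. Hence $|\tr A''|\le\rho$ and, by Jensen's inequality, $t^{1/\beta'}\|\diag A''\|_\beta\le\rho$. The symmetric matrix $a=t(A-A'')/(2\rho)$ therefore satisfies
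\begin{equation}\label{e:a}
aX=0,\quad\|a\|_{\rm op}\le1,\quad\|a\|_F^2\le t,\quad\sum_i|a_{ii}|^\beta\le t,\quad\tr a\ge\frac{t}{4\rho}.
\end{equation}
Let $a_j$ be its $j$th column. Define
\[
w_j=\max\{\|a_j\|_2^2,1/n\},\quad B_j=w_j^{-3/8},\quad H(z)=\{j:|z_j|>B_j\},\quad\ell(H)=\sum_{j\in H}\log\frac e{w_j}.
\]
Then $w_j\le1$, $\sum_jw_j\le2t$ and $|H|\le\ell(H)$.

\smallskip
\emph{Neighbourhoods and forks.}
For real $x$, let $\bar x$ be the least element of $\{2,4,8,\dots\}$ that is at least $|x|$. Let $\mathcal J$ be the set of pairs $(j,s)$ with $1\le j\le n$, $s\in\{2,4,8,\dots\}$ and $s\le4B_j$. For $(j,s)\in\mathcal J$ and $\xi\in\R^n$, put
\[
N_{j,s}(\xi)=\{i:s|a_{ij}|\bar\xi_i>8\},\qquad M_{j,s}(\xi)=\sum_{i\notin N_{j,s}(\xi)}sa_{ij}\xi_i.
\]
Since $s|a_{ij}|\le4w_j^{1/8}\le4$, every $i\in N_{j,s}(\xi)$ has $\bar\xi_i>2$. Consequently,
\begin{equation}\label{e:edge}
i\in N_{j,s}(\xi)\quad\Longrightarrow\quad\bar\xi_i\le2|\xi_i|\ \text{ and }\ s|a_{ij}\xi_i|>4.
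\end{equation}
Set
\[
\gamma=\frac4{3(p-2)}<2.
\]
Call $(j,s)$ a \emph{fork} of $\xi$ if $N_{j,s}(\xi)$ contains distinct $i,i'$ with $\bar\xi_i\bar\xi_{i'}\ge s^\gamma$. Let $f_{j,s}(\xi)$ be the indicator of this property, and define
\begin{align*}
\Phi(\xi)={}&\|a\xi\|_2^2+|\xi^Ta\xi-\tr a|+\sum_i\big(|\xi_i(a\xi)_i|-2\big)_+\\
&+\sum_{(j,s)\in\mathcal J}\Big[\big(|N_{j,s}(\xi)|-32\big)_++\big(|M_{j,s}(\xi)|-32\big)_++f_{j,s}(\xi)\Big].
\end{align*}

\begin{lem}\label{l:dec}
There is $C_1$ such that the following hold with probability at least $1-2\epsilon/3$.
\begin{itemize}
\item[(G1)] $\ell(H(z))\le C_1t$.
\item[(G2)] There are a set $F\supset H(z)$ and $\mu\in\R^n$ such that $\xi=z_{F^c}-\mu$ satisfies $|\xi_j|\le2B_j$ for all $j$, and $|F|+\|\mu\|_2^2+\Phi(\xi)\le C_1t$.
\end{itemize}
\end{lem}

Let $\mathcal T$ be the set of vectors $g=a(h+u+\mu)$ such that $|u_j|\le2B_j$ for all $j$ and
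\[
\max\big\{\|g\|_2^2,\ \ell(\supp h),\ |\supp u|,\ \|\mu\|_2^2\big\}\le4C_1t.
\]
Let $\psi(x)=\max\{-1,\min\{x,1\}\}$.

\begin{lem}\label{l:unif}
There is $C_2$ such that the following holds with probability at least $1-\epsilon/3$.
\begin{itemize}
\item[(G3)] For all $g\in\mathcal T$, $\ |\sum_i\psi(g_iz_i)|+\sum_i\psi(g_iz_i)^2\le C_2t$.
\end{itemize}
\end{lem}

Let $\mathcal G$ be the set of $z\in\R^n$ satisfying (G1)--(G3). It does not depend on the error laws.

\begin{lem}\label{l:comp}
If $z^0,z^1\in\mathcal G$, $\sigma_0,\sigma_1>0$ and $\sigma_0az^0=\sigma_1az^1$, then
\[
|\sigma_0^2-\sigma_1^2|\tr a\le Ct\max\{\sigma_0^2,\sigma_1^2\}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Define
\[
\hat v=\inf\{v>0:\ ay=v\,az'\text{ for some }z'\in\mathcal G\},
\]
with $\hat v=0$ if the set is empty. This estimator is scale equivariant. It is universally measurable, because projections of Borel sets are.

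With probability at least $1-\epsilon$ we have $z\in\mathcal G$. Then $v=\sigma$ is feasible, since $aX=0$. Lemma~\ref{l:comp} and \eqref{e:a} give $0\le\sigma^2-\hat v^2\le C\rho\sigma^2$. The lower bound is Theorem~\ref{t:lower}.
\end{proof}

\subsection{Proof of Lemma~\ref{l:dec}}

Let $\alpha=3p/8-1>0$. Markov's inequality gives $\PP(|z_j|>B_j)\le\kappa w_j^{1+\alpha}$, so
\[
\E e^{\alpha\ell(H(z))}\le\prod_j(1+\kappa e^\alpha w_j)\le e^{Ct}.
\]
Thus (G1) fails with probability at most $\epsilon/3$ when $C_1$ is large.

For (G2) we condition on failure and use the chain rule for entropy, as in Marton's approach to concentration \cite{Ma86}. Suppose (G2) fails on a Borel event $\mathcal A$ with $\PP(\mathcal A)\ge\epsilon/3$, and put $Q=\PP(\cdot\mid\mathcal A)$. We construct random $F\supset H(z)$ and $\mu$, with $|\xi_j|\le2B_j$, such that
\begin{equation}\label{e:goal}
\E_Q\big[|F|+\|\mu\|_2^2+\Phi(\xi)\big]\le Ct.
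\end{equation}
Here $C$ does not depend on $C_1$. For $C_1>C$ it follows that (G2) holds somewhere on $\mathcal A$, a contradiction.

\smallskip
\emph{Step 1: a martingale under $Q$.}
Let $\cF_i$ be generated by $z_1,\dots,z_i$, and write $\E_{i-1}$ for conditional expectation given $\cF_{i-1}$ under $\PP$. Put $q_i=\PP(\mathcal A\mid\cF_i)/\PP(\mathcal A\mid\cF_{i-1})$, with $0/0=1$. This is the conditional density of $z_i$ under $Q$ with respect to its law under $\PP$. Define
\[
\delta_i=\E_{i-1}(\sqrt{q_i}-1)^2+\kappa w_i\le C.
\]
Since $(\sqrt q-1)^2\le q\log q-q+1$,
\begin{equation}\label{e:delta}
\E_Q\sum_i\delta_i\le\E_Q\sum_i\log q_i+2\kappa t=\log\frac1{\PP(\mathcal A)}+2\kappa t\le Ct.
\end{equation}
Set
\[
F=H(z)\cup\{i:q_i>4\},\qquad\mu_i=\E_Q[z_i\one_{\{i\notin F\}}\mid\cF_{i-1}].
\]
Under $Q$, the coordinates of $\xi=z_{F^c}-\mu$ are martingale differences, and $|\xi_i|\le2B_i$. Because $q_i\le4$ for $i\notin F$,
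\begin{equation}\label{e:mom}
\E_Q[|\xi_i|^p\mid\cF_{i-1}]\le C.
\end{equation}

Let $\chi_i=q_i\one_{\{i\notin F\}}-1$. Then $|\chi_i|\le3$, and pointwise
\[
\max\big\{\chi_i^2,\ q_i\one_{\{i\in F\}}\big\}\le9(\sqrt{q_i}-1)^2+4\cdot\one_{\{|z_i|>B_i\}}.
\]
Hence $\E_{i-1}\chi_i^2\le9\delta_i$ and $Q(i\in F\mid\cF_{i-1})\le9\delta_i$. With $v_i=\E_Q[\xi_i^2\mid\cF_{i-1}]$ we have
\[
\mu_i=\E_{i-1}[z_i\chi_i],\qquad v_i-1=\E_{i-1}[z_i^2\chi_i]-\mu_i^2.
\]
The Cauchy--Schwarz inequality gives $\mu_i^2\le9\delta_i$. H\"older's inequality and $\beta'\ge2$ give $|v_i-1|^{\beta'}\le C\delta_i$. By \eqref{e:delta},
\begin{equation}\label{e:drift}
\E_Q\Big[|F|+\|\mu\|_2^2+\sum_i|v_i-1|^{\beta'}\Big]\le Ct.
\end{equation}

\smallskip
\emph{Step 2: the quadratic terms of $\Phi$.}
Orthogonality of martingale differences and \eqref{e:mom} give
\[
\E_Q\|a\xi\|_2^2\le Ct,\qquad\E_Q\Big(\sum_{i\ne j}a_{ij}\xi_i\xi_j\Big)^2\le Ct,\qquad\E_Q\Big(\xi_i\sum_{j\ne i}a_{ij}\xi_j\Big)^2\le Cw_i.
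\]
For the last bound, treat $j<i$ and $j>i$ separately. By (F2) and \eqref{e:a}, $\E_Q|\sum_ia_{ii}(\xi_i^2-v_i)|\le Ct^{1/\beta}$. Also $|a_{ii}(v_i-1)|\le|a_{ii}|^\beta+|v_i-1|^{\beta'}$. With \eqref{e:drift}, these bounds give $\E_Q|\xi^Ta\xi-\tr a|\le Ct$. Finally,
\[
\big(|\xi_i(a\xi)_i|-2\big)_+\le|a_{ii}|^\beta|\xi_i|^p+\Big(\xi_i\sum_{j\ne i}a_{ij}\xi_j\Big)^2,
\]
and the expectations of the right side sum to at most $Ct$.

\smallskip
\emph{Step 3: neighbourhoods and forks.}
Fix $(j,s)\in\mathcal J$. Both $|N_{j,s}(\xi)|$ and $M_{j,s}(\xi)$ are sums of adapted terms bounded by $8$. By \eqref{e:edge} and the centring of $\xi_i$, the conditional mean and second moment of the $i$th term are at most $Cs^2a_{ij}^2$ in absolute value. Lemma~\ref{l:tail} applies with $V=Cs^2w_j\le16C$, and gives
\[
\E_Q\big[(|N_{j,s}|-32)_++(|M_{j,s}|-32)_+\big]\le Cs^8w_j^4.
\]
By \eqref{e:edge} again,
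\[
f_{j,s}(\xi)\le\sum_{i\ne i'}(sa_{ij}\xi_i)^2(sa_{i'j}\xi_{i'})^2\Big(\frac{4|\xi_i\xi_{i'}|}{s^\gamma}\Big)^{p-2}.
\]
Now $\gamma(p-2)=4/3$, and $\E_Q|\xi_i\xi_{i'}|^p\le C$ by \eqref{e:mom}. Thus $\E_Qf_{j,s}\le Cs^{8/3}w_j^2$.

Summing either bound over dyadic $s\le4w_j^{-3/8}$ gives $Cw_j$. Summing over $j$ proves \eqref{e:goal}.\qed

\subsection{Proof of Lemma~\ref{l:unif}}

We use symmetrization and contraction as in \cite{LM21}, with an extra step for the sparse vector $u$.

Since $\sum_He^{-\ell(H)}=\prod_j(1+w_j/e)\le e^t$, at most $e^{Ct}$ sets $H$ have $\ell(H)\le4C_1t$. Fix one of them, and let $\mathcal T_H$ be the part of $\mathcal T$ obtained with $\supp h\subset H$. By continuity we may replace $\mathcal T_H$ by a countable dense subset. Fix one representation $(h,u,\mu)$ of each of its elements.

Let $\phi$ be $\psi$ or $\psi^2$. It is $2$-Lipschitz and bounded by $1$. Since $|\psi(x)-x|\le x^2$, both $|\E\phi(g_iz_i)|$ and $\E\phi(g_iz_i)^2$ are at most $g_i^2$. By symmetrization, (F4) and a union bound over $H$, it suffices to prove
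\begin{equation}\label{e:rad}
\E\sup_{g\in\mathcal T_H}\Big|\sum_i\omega_i\phi(g_iz_i)\Big|\le Ct,
\end{equation}
where the $\omega_i$ are independent uniform signs.

Let $\Pi$ be the orthogonal projection onto the span of $\{a_j:j\in H\}$. Put $b_j=(I-\Pi)a_j$, with entries $b_{ij}$. Then $\|b_j\|_2^2\le w_j$ and
\[
g=\Pi g+(I-\Pi)a\mu+\sum_ju_jb_j.
\]
Put $\zeta_i=\omega_iz_i$, and define
\[
I_j=\{i:B_j|b_{ij}z_i|>1\},\qquad T_j=\sum_{i\notin I_j}B_jb_{ij}\zeta_i.
\]
Lemma~\ref{l:tail} applies to $|I_j|$ and to $T_j$, with $V=2B_j^2w_j=2w_j^{1/4}$. Therefore
\begin{equation}\label{e:sparse}
\E\max_{|S|\le4C_1t}\sum_{j\in S}\big(|I_j|+|T_j|\big)\le256C_1t+C\sum_jw_j\le Ct.
\end{equation}

Define $\tilde g$ by the formula for $g$ above, with each $b_j$ set to zero on $I_j$. Then $\tilde g=g$ outside $\bigcup_{j\in\supp u}I_j$. By \eqref{e:sparse}, replacing $g$ by $\tilde g$ changes the left side of \eqref{e:rad} by at most $Ct$. By (F3), applied conditionally on $z$, it remains to bound $\E\sup|\langle\tilde g,\zeta\rangle|$. We have
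\[
|\langle\tilde g,\zeta\rangle|\le\|g\|_2\|\Pi\zeta\|_2+\|\mu\|_2\|a(I-\Pi)\zeta\|_2+2\sum_{j\in\supp u}|T_j|.
\]
Here $\E\|\Pi\zeta\|_2^2\le|H|\le4C_1t$ and $\E\|a(I-\Pi)\zeta\|_2^2\le t$. With \eqref{e:sparse}, this proves \eqref{e:rad}.\qed

\subsection{Proof of Lemma~\ref{l:comp}}

We may assume $\max\{\sigma_0,\sigma_1\}=1$. Take $F^k,\mu^k,\xi^k$ from (G2) for $z^k$. By hypothesis,
\begin{equation}\label{e:g}
g:=\sigma_0a\xi^0-\sigma_1a\xi^1=a\big[\sigma_1(\mu^1+z^1_{F^1})-\sigma_0(\mu^0+z^0_{F^0})\big].
\end{equation}
The first expression gives $\|g\|_2^2\le4C_1t$. In the second, split each $F^k$ into $H(z^k)$ and the rest. Then (G1) and (G2) show that $g\in\mathcal T$.

\smallskip
\emph{Step 1: the graph.}
On the vertex set $\{0,1\}\times\{1,\dots,n\}$, join $(0,i)$ to $(1,j)$ when
\[
|a_{ij}|\,\bar\xi^0_i\,\bar\xi^1_j>8.
\]
The \emph{size} of a vertex $(k,j)$ is $s=\bar\xi^k_j$. Since $|\xi_j^k|\le2B_j$, we have $(j,s)\in\mathcal J$. The neighbours of the vertex are indexed by $N_{j,s}(\xi^{1-k})$. Call $(k,j)$ \emph{exceptional} if at least one of the following holds:
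\begin{itemize}
\item $j\in F^k$ or $|g_jz_j^k|>1$;
\item its degree exceeds $32$;
\item $(j,s)$ is a fork of $\xi^{1-k}$.
\end{itemize}
By (G2) and (G3), there are at most $Ct$ exceptional vertices, and their degrees sum to at most $Ct$.

Consider a path of $r\ge3$ distinct non-exceptional vertices. Let $l_1,\dots,l_r>0$ be the logarithms of their sizes. No interior vertex gives a fork, so $l_{m-1}+l_{m+1}<\gamma l_m$ for $1<m<r$. Using $x+1/x\ge2$, we get
\[
2(r-3)\le\sum_{m=2}^{r-1}\frac{l_{m-1}+l_{m+1}}{l_m}<\gamma(r-2).
\]
Since $\gamma<2$, this gives $r<2+2/(2-\gamma)$. After the exceptional vertices are deleted, degrees and path lengths are thus bounded, so every component has at most $C$ vertices.

Let $S$ be the union of the components of the whole graph that contain an exceptional vertex. The preceding bounds give $|S|\le Ct$. Write $S^k=\{j:(k,j)\in S\}$.

\smallskip
\emph{Step 2: cancellation.}
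Put $R_k=\sum_{i\notin S^k}\xi_i^k(a\xi^k)_i$. Then
\begin{equation}\label{e:Rk}
|R_k-\tr a|\le\Phi(\xi^k)+2|S|\le Ct.
\end{equation}
By \eqref{e:g} and the symmetry of $a$,
\begin{equation}\label{e:id}
\sigma_0^2R_0-\sigma_1^2R_1=\sum_{k=0}^1\sigma_k\sum_{i\notin S^k}g_i\xi_i^k+\sigma_0\sigma_1\sum_{i,j}a_{ij}\xi_i^0\xi_j^1\big(\one_{\{j\in S^1\}}-\one_{\{i\in S^0\}}\big).
\end{equation}

For $i\notin S^k$ we have $g_i\xi_i^k=\psi(g_iz_i^k)-g_i\mu_i^k$. Hence (G3) gives
\[
\Big|\sum_{i\notin S^k}g_i\xi_i^k\Big|\le C_2t+|S|+\|g\|_2\|\mu^k\|_2\le Ct.
\]

In the double sum of \eqref{e:id}, the edges contribute zero, because $S$ is a union of components. The remaining terms attached to a vertex $(k,j)\in S$ of size $s$ add up to $\pm(\xi_j^k/s)M_{j,s}(\xi^{1-k})$. The double sum is therefore at most $32|S|+\Phi(\xi^0)+\Phi(\xi^1)\le Ct$ in absolute value.

Thus $|\sigma_0^2R_0-\sigma_1^2R_1|\le Ct$, and \eqref{e:Rk} completes the proof.\qed

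\section{The examples below $8/3$ moments}\label{a:ex}

\subsection{The strategy for the proof of Theorem~\ref{t:ex}}

We group the coordinates of the residual space into classes. An outlier in one observation produces a spike in each of at most $q$ classes. The design is arranged so that the spikes do not reveal which of them came from the same observation. This reduces the problem to one about Poisson counts.

A \emph{$q$-scheme} consists of the following data.
\begin{itemize}
\item A finite set $\mathcal C$ of classes, each with a charge $h_c\in\R$.
\item A family of nonempty sets $\tau\subset\mathcal C$ with $|\tau|\le q$, called types. Put $h(\tau)=\sum_{c\in\tau}h_c$, and call $\tau$ \emph{neutral} if $h(\tau)=0$. Every class must belong to a neutral type.
\item Rates $\Lambda_\tau^0,\Lambda_\tau^1\ge0$ for the non-neutral types, with $\bar\Lambda_\tau=\Lambda_\tau^0+\Lambda_\tau^1>0$.
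\end{itemize}
For $k=0,1$, let $N^k=\sum_\tau\pi_\tau^k\one_\tau\in\mathbb Z^{\mathcal C}$, with independent $\pi_\tau^k\sim\Poi(\Lambda_\tau^k)$. Let $\mathcal L$ be the subgroup generated by the indicators of the neutral types. Define
\[
\Theta=\Big(\sum_\tau\bar\Lambda_\tau|h(\tau)|^\beta\Big)^{1/\beta},\qquad G=\frac1\Theta\sum_\tau(\Lambda_\tau^1-\Lambda_\tau^0)h(\tau).
\]
Call the scheme \emph{$\epsilon$-ambiguous} if the images of $N^0$ and $N^1$ in $\mathbb Z^{\mathcal C}/\mathcal L$ have overlap greater than $2\epsilon$.

\begin{lem}\label{l:design}
Let $\beta'>2q$. Given an $\epsilon$-ambiguous $q$-scheme with $G>0$, there are a design $X$ with $X^TX=nI_d$ and $r\in(0,\epsilon)$ such that \eqref{e:r} holds and $\cR(X,\epsilon)\ge cGr$. The constant $c$ is absolute.
\end{lem}

\begin{lem}\label{l:scheme}
For all sufficiently small $\epsilon$ there exist
\begin{itemize}
\item[(i)] an $\epsilon$-ambiguous $2$-scheme with $G\ge c(t/\log t)^{3/\beta'}$;
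\item[(ii)] an $\epsilon$-ambiguous $3$-scheme with $G\ge c\epsilon^{-1/\beta}$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:ex}]
We have $\beta'>4$ exactly when $\beta<4/3$, and $\beta'>6$ exactly when $\beta<6/5$. Apply Lemma~\ref{l:design} to the two schemes of Lemma~\ref{l:scheme}.
\end{proof}

\subsection{Proof of Lemma~\ref{l:design}}

\emph{Step 1: rates for the neutral types.}
Give every neutral type the rates $\Lambda_\tau^0=M$ and $\Lambda_\tau^1=M+M_0$, and include these types in $N^0,N^1$. This leaves $\Theta$ and $G$ unchanged. Fix $M_0$ so large that every coordinate of $b=\E N^1-\E N^0$ is positive. Note that $\sum_ch_cb_c=G\Theta$.

Couple the original count vectors so that their difference lies in $\mathcal L$ with probability greater than $2\epsilon$. On that event, the difference is an integer combination of neutral types. For each fixed integer $j$, the local limit theorem gives $\ov(\Poi(M)+j,\Poi(M+M_0))\to1$ as $M\to\infty$. Conditionally on the original vectors, we can therefore couple the neutral counts so that they cancel the difference with probability tending to one. By dominated convergence, we may fix $M$ such that the new vectors satisfy
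\begin{equation}\label{e:ovN}
\ov(N^0,N^1)>2\epsilon.
\end{equation}

From now on the scheme and $\epsilon$ are fixed, and an integer $m$ tends to infinity. The symbols $O$ and $o$ refer to this limit.

\smallskip
\emph{Step 2: the design.}
Fix $\nu_0\ge\max_\tau\bar\Lambda_\tau^{-1}$ and put $\nu=\nu_0m^q$. We build a matrix $V$ with rows indexed by $\mathcal C\times\{1,\dots,m\}$.

For a type $\tau$, choose a location $j_c\in\{1,\dots,m\}$ for each $c\in\tau$, and take the indicator of $\{(c,j_c):c\in\tau\}$ as a column. Include all $m^{|\tau|}$ such columns equally often, so that their total number is
\[
n_\tau=\lceil\nu_0\bar\Lambda_\tau\rceil m^q\in[\bar\Lambda_\tau\nu,\,2\bar\Lambda_\tau\nu].
\]
Fix $\alpha>0$, independent of $m$, so small that
\[
u_c:=b_c\nu/\alpha-\sum_{\tau\ni c}n_\tau\ge\nu\qquad\text{for all }c.
\]
For each row $(c,j)$, add $m^q$ \emph{filler} columns, each equal to $(u_c/m^{q+1})^{1/2}$ times the corresponding unit vector.

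The diagonal block of $VV^T$ for class $c$ is $\frac{b_c\nu}{\alpha m}I_m$. All other entries are $O(\nu/m^2)$, so $\|VV^T\|_{\rm op}=O(\nu/m)$. The filler columns alone contribute at least $(\nu/m)I$.

Let $n$ be the number of columns of $V$. Take the columns of $X$ to be an orthogonal basis of $\ker V$, each of squared norm $n$. Then $P\varepsilon$ and $V\varepsilon$ determine each other.

\smallskip
\emph{Step 3: the bound on $\rho$.}
Let $D$ be diagonal with entry $h_c$ at $(c,j)$, and put $A_0=V^TDV$. Then $A_0X=0$ and $\tr A_0=G\Theta\nu/\alpha$. The diagonal entry of $A_0$ is $h(\tau)$ at a column of type $\tau$. It is $O(1/m)$ at each of the $O(m^{q+1})$ filler columns. Hence
\[
\|\diag A_0\|_\beta^\beta\le2\nu\Theta^\beta+o(\nu).
\]
Since $A_0$ has rank $O(m)$ and $q/\beta'<1/2$,
\[
\|A_0\|_F=O(\nu/\sqrt m)=o(\nu^{1/\beta}).
\]
Use $A_0/\tr A_0$ in \eqref{e:rho}. For large $m$, this proves \eqref{e:r} with
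\[
r=3\alpha\nu^{-1/\beta'}/G<\epsilon.
\]

\smallskip
\emph{Step 4: two error laws.}
Put
\[
x=\nu^{1/(2\beta)}/40,\qquad\eta=\alpha x^2/\nu=Gr/4800,\qquad\sigma_0^2=1,\qquad\sigma_1^2=1+\eta.
\]
Note that $x^2/\nu\to0$. At filler columns, let $\varepsilon_i^k\sim N(0,\sigma_k^2)$. At a column of type $\tau$, put $\lambda_i^k=\Lambda_\tau^k/n_\tau\le1/\nu$ and
\[
\varepsilon_i^k=x(\pi_i^k-\lambda_i^k)+g_i^k,\qquad\pi_i^k\sim\Poi(\lambda_i^k),\qquad g_i^k\sim N(0,\sigma_k^2-x^2\lambda_i^k),
\]
with all variables independent. For small $\lambda$ we have $\E|\Poi(\lambda)-\lambda|^{2\beta}\le2\lambda$. So \eqref{e:J} holds for large $m$.

Write $V\varepsilon^k=xY^k+Z^k$, where $Y^k=\sum_i\pi_i^kV_i$ and $V_i$ runs over the non-filler columns. Then $Z^k$ is Gaussian and independent of $Y^k$.

Type $\tau$ contributes to $Y^k$ a $\Poi(\Lambda_\tau^k)$ number of columns, and all their locations are independent and uniform. So $Y^k$ is obtained from $N^k$ by placing $N_c^k$ independent uniform points in each class $c$. This operation does not depend on $k$. Hence $\ov(Y^0,Y^1)\ge\ov(N^0,N^1)$.

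The mean of $Z^k$ is $-x\E Y^k$, and its covariance is
\[
\Sigma_k=\sigma_k^2VV^T-x^2\sum_i\lambda_i^kV_iV_i^T\succeq(\nu/m)I.
\]
The diagonal block of $\Sigma_1-\Sigma_0$ for class $c$ is
\[
\Big(\frac{\eta b_c\nu}{\alpha m}-\frac{x^2b_c}{m}\Big)I_m=0.
\]
Its other entries are $O(x^2/m^2)$, so $\|\Sigma_1-\Sigma_0\|_F=O(x^2/m)$. The squared distance between the means is $O(x^2/m)$. By (F1), the divergence between $Z^0$ and $Z^1$ is $O(x^2/\nu)\to0$.

With \eqref{e:ovN}, this gives $\ov(V\varepsilon^0,V\varepsilon^1)>2\epsilon$ for large $m$. Lemma~\ref{l:two} yields $\cR(X,\epsilon)\ge\eta/3$.\qed

\subsection{Proof of Lemma~\ref{l:scheme}}

Let $K\ge2$. Both schemes contain classes $u^+$ and $u^-$ with charges $u$ and $-u$, for $u=0,\dots,K$. Both contain the neutral types $\{u^+,u^-\}$ and the type $W=\{K^+,0^-\}$, which has charge $K$. We identify a type with its indicator and write $\equiv$ for congruence modulo $\mathcal L$.

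\smallskip
\emph{Proof of (i).}
Let $k$ be a large integer and $K=k^2$. For $1\le u\le K$, add the types
\[
U_u=\{u^+,(u-1)^-\},\qquad D_u=\{(u-1)^+,u^-\},
\]
which have charges $1$ and $-1$. Then $D_u\equiv-U_u$ and $W\equiv\sum_uU_u$. Take
\[
\Lambda^1_{U_u}=k,\qquad\Lambda^0_{D_u}=k,\qquad\Lambda^0_W=1/K,
\]
and all other rates zero. This gives
\[
G=\frac{2kK-1}{(2kK+K^{\beta-1})^{1/\beta}}\ge ck^{3/\beta'}.
\]

The event $\{\pi_W^0=2k\}$ has probability at least $e^{-Ck\log k}$. On this event,
\[
N^0\equiv\sum_u(2k-\pi^0_{D_u})U_u,\qquad\text{while}\qquad N^1=\sum_u\pi^1_{U_u}U_u.
\]
It remains to compare $\Poi(k)$ with its reflection about $k$. Let $p_j$, $j\in\mathbb Z$, be its mass function. For $1\le j\le k/2$,
\[
\frac{p_{k+j}}{p_{k-j}}=\Big(1+\frac jk\Big)^{-1}\prod_{i=1}^{j-1}\Big(1-\frac{i^2}{k^2}\Big)^{-1},\qquad\text{so}\qquad\Big|\log\frac{p_{k+j}}{p_{k-j}}\Big|\le C\Big(\frac jk+\frac{j^3}{k^2}\Big).
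\]
Let $J+k\sim\Poi(k)$. Since $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$,
\[
\sum_{j\in\mathbb Z}\big(\sqrt{p_{k+j}}-\sqrt{p_{k-j}}\big)^2\le C\,\E\Big[\frac{J^2}{k^2}+\frac{J^6}{k^4}\Big]+2\PP(|J|>k/2)\le\frac Ck.
\]
By (F1), the $K$-fold products of the two laws have overlap at least $\frac12(1-C/k)^{2K}\ge e^{-Ck}$.

The images of $N^0$ and $N^1$ thus have overlap at least $e^{-Ck\log k}$. This exceeds $2\epsilon$ for $k=\lfloor ct/\log t\rfloor$, when $c$ is small and $t$ is large.

\smallskip
\emph{Proof of (ii).}
Instead of $U_u$ and $D_u$, add a class $*$ of charge $1$, the type $\{*\}$, and the neutral types $\{*,(u-1)^+,u^-\}$ for $1\le u\le K$. Then $\one_{\{*\}}\equiv\one_{\{u^+\}}-\one_{\{(u-1)^+\}}$. Summing over $u$ gives $W\equiv K\one_{\{*\}}$. Take
\[
\Lambda^0_{\{*\}}=K,\qquad\Lambda^1_{\{*\}}=2K,\qquad\Lambda^0_W=8\epsilon,\qquad\Lambda^1_W=0.
\]
As $K\to\infty$,
\[
G=\frac{K(1-8\epsilon)}{(3K+8\epsilon K^\beta)^{1/\beta}}\longrightarrow\frac{1-8\epsilon}{(8\epsilon)^{1/\beta}}.
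\]

Restricting to the event $\{\pi_W^0=1\}$ shows that the overlap modulo $\mathcal L$ is at least
\[
8\epsilon e^{-8\epsilon}\,\ov\big(K+\Poi(K),\Poi(2K)\big).
\]
By the local limit theorem, the last factor tends to $\ov(N(0,1),N(0,2))\ge1/\sqrt2$. For small $\epsilon$ and large $K$, the scheme is therefore $\epsilon$-ambiguous, and $G\ge c\epsilon^{-1/\beta}$.\qed

\end{document}
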